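\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bQ{\mathbb{Q}}
\def\bZ{\mathbb{Z}}

\begin{document}
\title{Large Time Behaviour of BSDEs with H\"older Continuous Drivers:
Sharp Rates in Low and High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study scalar BSDEs with horizon $T$ over a nondegenerate, weakly
dissipative diffusion in $\bR^N$, when the driver is $\alpha$-H\"older in $z$,
uniformly in the state. For $2/3<\alpha<1$ we show that $Y^T_0-\lambda T$
converges, where $\lambda$ is the value of the Ergodic BSDE, and that
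$Y^{T+1}_0-Y^T_0-\lambda=O(T^{1/\alpha-3/2})$, locally uniformly in the initial
state. With $q=\alpha/(1-\alpha)$, this rate is optimal over the class of drivers
if $N\ge 6q+16$, whereas for $N\le q/20$ the optimal rate is $1/T$. The
convergence of $Y^T_0-\lambda T$ itself can be arbitrarily slow. At $\alpha=2/3$
it can fail in the plane, and for drivers which are merely continuous $\lambda$
need not be unique.

\noindent MSC: 60H30, 35B40, 93E20

\noindent Keywords: Ergodic BSDE, continuous driver, rate of convergence
\end{abstract}

\section{Introduction}

Ergodic backward stochastic differential equations (EBSDEs) were introduced by
Fuhrman, Hu and Tessitore in \cite{FHT}, and extended to weakly dissipative
dynamics by Debussche, Hu and Tessitore in \cite{DHT}. When the driver is
Lipschitz in $z$, Hu, Madec and Richou \cite{HMR} proved that the solution of the
BSDE with horizon $T$, less $\lambda T$, converges exponentially fast to a
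solution of the EBSDE, and Hu and Lemonnier \cite{HL} did the same for
multiplicative noise. Earlier analytic results, by Barles and Souganidis
\cite{BS2} and by Fujita, Ishii and Loreti \cite{FIL}, likewise concern locally
Lipschitz nonlinearities. In non zero-sum games the drivers are often only
continuous. This led Cohen and Fedyashov \cite[Theorem 5]{CF} to the existence of
solutions to EBSDEs with continuous drivers of linear growth. They left open the
uniqueness of $\lambda$ and the link with finite horizon equations
\cite[Remarks 12 and 9]{CF}, the obstacle in both cases being that the difference
of two drivers can no longer be removed by a change of measure. The closest
convergence results we know of below the Lipschitz class concern a power of the
gradient on a bounded domain, in one dimension (Lauren\c{c}ot \cite{Lau}) or under
radial symmetry (Barles, Lauren\c{c}ot and Stinner \cite{BLS}).

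In this paper we determine how much of the Lipschitz theory survives for a single
equation whose driver is $\alpha$-H\"older in $z$, uniformly in the state
$x\in\bR^N$. The value $\lambda$ is then unique, and we measure the distance from
stationarity by $Y^{T+1}_0-Y^T_0-\lambda$, on bounded sets of initial states. For
$2/3<\alpha<1$ we prove that this quantity is $O(T^{1/\alpha-3/2})$ in every
dimension, and deduce that $Y^T_0-\lambda T$ converges. We then construct, for any
admissible forward process of dimension $N\ge 6q+16$, where
$q=\alpha/(1-\alpha)$, drivers which show that this bound cannot be improved. A
dimension of order $q$ is really needed: for $N\le q/20$ we prove the bound
$O(1/T)$, and this is optimal as well. We do not identify the rate for the
dimensions in between. No rate at all holds for $Y^T_0-\lambda T$. We close with
two explicit examples. The first is a time-periodic solution with $\alpha=2/3$ and
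$N=2$. The second is a smooth bounded driver, in the class of \cite{CF}, with an
interval of ergodic values.

\section{Setup}

Let $W$ be a Brownian motion in $\bR^N$ with its natural filtration. As in
\cite{CF}, the forward process is
\[
  dX_t=(AX_t+F(X_t))\,dt+\sigma\,dW_t,\qquad X_0=x .
\]
\begin{assumption}\label{A1}
There is $\mu>0$ such that $\langle Ax,x\rangle\le-\mu|x|^2$ for all $x$. The map
$F$ is bounded and Lipschitz, and the matrix $\sigma$ is invertible.
\end{assumption}

We write $\cL$ for the generator of $X$, and set $\cH=\partial_t-\cL$ and
$\psi(x)=(1+|x|^2)^{1/2}$. Gradients are row vectors. Our object of study is the
BSDE
\begin{equation}\label{BSDE}
  Y^T_t=g(X_T)+\int_t^T f(X_s,Z^T_s)\,ds-\int_t^T Z^T_s\,dW_s .
\end{equation}
\begin{assumption}\label{A2}
The function $g$ is continuous and of polynomial growth. The driver
$f:\bR^N\times\bR^N\to\bR$ is measurable, and there are $\kappa>0$ and
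$\alpha\in(0,1)$ such that, for all $x,z,z'$,
\[
  |f(x,0)|\le\kappa,\qquad
  |f(x,z)-f(x,z')|\le\kappa\big(|z-z'|^\alpha+|z-z'|\big).
\]
\end{assumption}

Throughout the paper,
\[
  q=\frac{\alpha}{1-\alpha},\qquad
  \theta=\frac12-\frac1q=\frac32-\frac1\alpha ,
\]
so that $\theta>0$ exactly when $\alpha>2/3$. The letters $c,C$ denote positive
constants, which may change from line to line and never depend on the horizon.
Since $r^\alpha\le Kr+K^{-q}$ for $r\ge0$, for every $K\ge1$ we can write,
measurably in $(x,z,z')$,
\begin{equation}\label{lin}
  f(x,z)-f(x,z')=(z-z')\beta+e,\qquad |\beta|\le2\kappa K,\quad |e|\le\kappa K^{-q}.
\end{equation}
Trading a large Lipschitz constant for a small error in this way goes back to
Lepeltier and San Mart\'in \cite{LM} and Jia \cite{Jia}, whose results give a
unique square integrable solution to \eqref{BSDE}. We put $u(T,x)=Y^T_0$. The
corresponding PDE is
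\begin{equation}\label{PDE}
  \cH u=f(x,\nabla u\,\sigma).
\end{equation}

\begin{definition}
A solution of \eqref{PDE} is a continuous function on $[0,\infty)\times\bR^N$, of
polynomial growth in $x$ locally uniformly in $t$, which belongs to
$W^{1,2}_{r,\mathrm{loc}}((0,\infty)\times\bR^N)$ for all $r<\infty$ and satisfies
\eqref{PDE} a.e. A pair $(v,\lambda)$ is stationary if $v(x)+\lambda t$ is a
solution.
\end{definition}

We use some standard facts. The function $u$ is the unique solution of \eqref{PDE}
with $u(0,\cdot)=g$. Indeed, existence is classical for drivers which are Lipschitz
in $z$. It passes to $f$, which is a uniform limit of such drivers, by the interior
$W^{1,2}_r$ estimates \cite[Chapter VII]{Lie}, because these involve only the linear
growth of $f$. The It\^o--Krylov formula identifies any solution with that of
\eqref{BSDE}. In the same way, a stationary pair gives the Markovian solution
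$Y_t=v(X_t)$, $Z_t=\nabla v(X_t)\sigma$ of the EBSDE
\[
  Y_t=Y_T+\int_t^T[f(X_s,Z_s)-\lambda]\,ds-\int_t^TZ_s\,dW_s .
\]

The existence of a stationary pair is \cite[Theorem 5]{CF}. Under Assumption
\ref{A2} it also follows directly from \cite{DHT}. The stationary pairs
$(v_n,\lambda_n)$ of the Lipschitz approximations, with $v_n(0)=0$, solve linear
EBSDEs whose coefficients are bounded uniformly in $n$. Hence $|\lambda_n|\le C$
and $|v_n|\le C\psi^2$, and a subsequence converges. We fix a stationary pair
$(v,\lambda)$.

The next estimate replaces the usual change of measure argument.

\begin{lemma}\label{L1}
Let $p\ge2$ and $c_0=p\mu/2$. Suppose that two solutions satisfy
$u(t,\cdot)-u'(t,\cdot)\le m+\delta\psi^p$ at some time $t$, where $m\in\bR$ and
$\delta\ge0$. Then, for all $\tau\ge0$ and $K\ge1$,
\[
  u(t+\tau,\cdot)-u'(t+\tau,\cdot)\le m+\delta e^{-c_0\tau}\psi^p+C(\delta K^p+K^{-q}),
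\]
where $C$ depends only on $p,\kappa,\alpha$ and the forward dynamics.
\end{lemma}

\begin{proof}
Take the two BSDEs on $[0,\tau]$ with terminal values $u(t,X_\tau)$ and
$u'(t,X_\tau)$. At time $r$, apply \eqref{lin} to the difference of their drivers
with the constant $K_r=Ke^{c_0(\tau-r)/(2p)}$. The resulting process $\beta$ is
bounded on $[0,\tau]$, so there is a measure $\bQ$ under which $W-\int\beta\,dr$ is
a Brownian motion, and
\[
  (u-u')(t+\tau,x)\le m+\delta\,\bE^{\bQ}[\psi^p(X_\tau)]+\kappa\int_0^\tau K_r^{-q}\,dr .
\]
The last term is at most $CK^{-q}$. By Assumption \ref{A1} and Young's inequality,
\[
  \cL\psi^p+\nabla\psi^p\,\sigma\beta_r\le-p\mu\psi^p+CK_r\psi^{p-1}\le-c_0\psi^p+CK_r^p .
\]
Therefore
\[
  \bE^{\bQ}[\psi^p(X_\tau)]\le e^{-c_0\tau}\psi^p(x)+C\int_0^\tau e^{-c_0(\tau-r)}K_r^p\,dr
  \le e^{-c_0\tau}\psi^p(x)+CK^p ,
\]
and the claim follows.
\end{proof}

\begin{remark}\label{R1}
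With $\delta=0$ and $K\to\infty$, the same proof gives the comparison principle
between a solution and any compactly supported $C^{1,2}$ subsolution or
supersolution. Applied to two stationary pairs, the lemma shows that $\lambda$ is
unique.
\end{remark}

We now fix $p\ge2$ with $|g|+|v|\le C\psi^p$. Lemma \ref{L1} gives
\begin{equation}\label{apriori}
  |u(t,x)-\lambda t-v(x)|\le C\big(1+e^{-c_0t}\psi^p(x)\big).
\end{equation}
In particular $u(T,x)/T=\lambda+O(1/T)$ for every $\alpha\in(0,1)$. The question
is whether, and how fast, the bounded remainder stops moving.

Our other tool is the parabolic Harnack inequality of Krylov and Safonov
\cite{KS}, with a bounded drift and a bounded right hand side (see
\cite[Chapter VII]{Lie}). We state it after scaling space by $K$ and time by $K^2$.
The condition on $x_0$ ensures that the rescaled drift of $\cL$ is bounded.

\begin{lemma}\label{L2}
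Let $R,K\ge1$, $E\ge0$ and $|x_0|\le RK$. Suppose that $V\in W^{1,2}_{N+1}$ is
continuous and satisfies
\[
  V\ge0,\qquad |\cH V|\le RK|\nabla V|+E
\]
on $[t_0-4K^{-2},t_0]\times\{|x-x_0|\le2/K\}$. Then
\[
  V(t,x)\le C\big(V(t_0,x_0)+K^{-2}E\big)
\]
for $t_0-2K^{-2}\le t\le t_0-K^{-2}$ and $|x-x_0|\le1/K$, where $C$ depends only
on $R$ and the forward dynamics.
\end{lemma}

\section{BSDEs with H\"older coefficients and rates of convergence}

This section contains the upper bounds. We work with the increments
\[
  w_s(t,x)=u(t+s,x)-u(t,x)-\lambda s,\qquad s\ge0,
\]
each of which is a difference of two solutions. As in the work of Barles and
Souganidis \cite{BS1} on first order equations, we maximise a penalised increment
over both times. The argument then has two steps:
\begin{itemize}
\item Use Lemma \ref{L2} to find one point $x$ at which $w_s$ is nearly maximal at
two different times, $t$ and $t-d$.
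\item Conclude that the maximum of $w_s$ cannot be very concave in $s$, by means of
the identity
\begin{equation}\label{four}
  w_{s-d}(t,x)+w_{s+d}(t-d,x)=w_s(t,x)+w_s(t-d,x).
\end{equation}
\end{itemize}
A function of $s$ which is bounded and almost convex must have a small slope, and
this produces the rate.

By \eqref{apriori}, there is a constant $B>0$ such that
\begin{equation}\label{wbound}
  |w_s(t,x)|\le B\big(1+e^{-c_0t}\psi^p(x)\big)\qquad\text{for all } s,t\ge0 .
\end{equation}
Our penalty is $\Psi_K=K^{-q-p}\psi^p$. For each $R$ it satisfies
\begin{equation}\label{pen}
  K|\nabla\Psi_K|+|\cL\Psi_K|\le C_RK^{-q}\qquad\text{on }\{|x|\le RK\}.
\end{equation}
It is enough to bound $w_s$ from above, because $-u$ solves the equation with driver
$-f(x,-z)$. In view of \eqref{wbound}, we may also assume that $T$ is large.

\subsection{Forward processes of arbitrary dimension}

\begin{theorem}\label{T1}
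Suppose Assumptions \ref{A1} and \ref{A2} hold with $\alpha>2/3$. Then, for all
$T\ge1$, $s\in[1,2]$ and $x\in\bR^N$,
\[
  |u(T+s,x)-u(T,x)-\lambda s|\le C\psi^p(x)\,T^{-\theta}.
\]
Moreover, there is a stationary pair $(v_g,\lambda)$ such that
$u(T,\cdot)-\lambda T\to v_g$ locally uniformly as $T\to\infty$.
\end{theorem}

\begin{proof}
Fix $s_*\in[1,2]$. Choose $K\in[T^{1/q},2T^{1/q}]$ such that $s_*$ is a multiple of
$h=K^{-2}$. For $T$ large, \eqref{wbound} gives $w_s\le B+\frac12\Psi_K$ at all
times $t\ge T/2$. Let $S$ be a positive multiple of $h$, to be chosen later, and
define
\[
  \Phi(t,s,x)=w_s(t,x)-\Psi_K(x)-B\Big(\frac{2s}{S}-\frac{s^2}{S^2}\Big)-4B\Big(1-\frac tT\Big)
\]
for $t\in[T/2,T]$, $s\in h\bZ\cap[0,S]$ and $x\in\bR^N$. This function attains its
maximum $m$ at some $(t_0,s_0,x_0)$. Suppose that $m>0$. Then $t_0>3T/4$ and
$0<s_0<S$.

We first locate $x_0$. Put $m'=w_{s_0}(t_0,x_0)-\Psi_K(x_0)$. By maximality,
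$w_{s_0}(t_0-1,\cdot)\le m'+4B/T+\Psi_K$. Lemma \ref{L1}, with $\tau=1$ and
$\delta=K^{-q-p}$, yields
\[
  m'+\Psi_K(x_0)\le m'+4B/T+e^{-c_0}\Psi_K(x_0)+CK^{-q}.
\]
As $1/T$ is comparable to $K^{-q}$, we get $\Psi_K(x_0)\le CK^{-q}$, that is,
$|x_0|\le CK$.

The function $V=m-\Phi(\cdot,s_0,\cdot)$ is nonnegative and vanishes at
$(t_0,x_0)$. By \eqref{lin} and \eqref{pen}, it satisfies
$|\cH V|\le CK|\nabla V|+C/T$ on the cylinder of Lemma \ref{L2}. Hence
$V(t_0-h,x_0)\le Ch/T$. Using \eqref{four} with $d=h$, we find
\begin{align*}
  2m&\ge\Phi(t_0,s_0-h,x_0)+\Phi(t_0-h,s_0+h,x_0)\\
    &=\Phi(t_0,s_0,x_0)+\Phi(t_0-h,s_0,x_0)+\frac{2Bh^2}{S^2}
     \ \ge\ 2m-\frac{Ch}{T}+\frac{2Bh^2}{S^2}.
\end{align*}
Thus $S^2\ge c_1hT$, where $c_1>0$ does not depend on $S$, $T$ or $s_*$.

Now let $S$ be the largest multiple of $h$ below $\frac12(c_1hT)^{1/2}$. It is
comparable to $T^\theta$, so it exceeds $2$ when $T$ is large. For this choice we
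must have $\Phi\le0$. Evaluating at $t=T$ and $s=s_*$ gives
\[
  w_{s_*}(T,x)\le\Psi_K(x)+4B/S\le C\psi^p(x)\,T^{-\theta}.
\]

It remains to prove convergence. By \eqref{apriori} and the interior estimates,
there are $t_n\to\infty$ such that $u(t_n+\cdot,\cdot)-\lambda t_n$ converges
locally uniformly to a solution $\bar u$. By the first part,
$\bar u(t,x)-\lambda t$ has every $s\in[1,2]$ as a period. So
$\bar u=v_g+\lambda t$ for a stationary pair $(v_g,\lambda)$. Using
\eqref{apriori} again,
\[
  \delta_n:=\sup_x\,\psi^{-p-1}(x)\,|u(t_n,x)-\lambda t_n-v_g(x)|\to0 .
\]
Lemma \ref{L1}, with $p+1$ in place of $p$, gives for every $K\ge1$
\[
  \sup_{T\ge t_n}|u(T,\cdot)-\lambda T-v_g|\le\delta_n\psi^{p+1}+C(\delta_nK^{p+1}+K^{-q}).
\]
We conclude by letting $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{remark}
The exponent $\theta$ tends to $1/2$ as $\alpha\uparrow1$, although for Lipschitz
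drivers the convergence is exponential. The exponent $1/2$ is familiar from the
residuals of averaged nonexpansive iterations, see Cominetti, Soto and Vaisman
\cite{CSV}.
\end{remark}

\subsection{Forward processes of low dimension}

In the proof above, the two times were very close to each other. When $N$ is small
there are few places where the maximum can be, and the pigeonhole principle
provides times which are much further apart.

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and $N\le q/20$. Then, for all
$T\ge1$ and $x\in\bR^N$,
\[
  |u(T+1,x)-u(T,x)-\lambda|\le C\psi^p(x)\,T^{-1}.
\]
\end{theorem}

For the proof, choose $K\in[T^{3/q},2T^{3/q}]$ such that $K^2$ is an integer, and
set $h=K^{-2}$. For $t\ge T$ and $s\in h\bZ$ with $s\ge0$, define
\[
  M(t,s)=\sup_{t'\ge t,\ x\in\bR^N}\big[w_s(t',x)-\Psi_K(x)\big].
\]
For $T$ large we have $w_s\le B+\frac12\Psi_K$ at these times. It follows that
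$M\le B$ and that $M$ is continuous and nonincreasing in $t$. Also $M(t,0)<0$. The
following lemma says that $M$ is almost convex in $s$ wherever it is almost constant
in $t$.

\begin{lemma}\label{L3}
Under the assumptions of Theorem \ref{T2}, there is a constant $C_1$ with the
following property for all large $T$. Let $t\ge T$, let $s$ be a positive multiple
of $h$, and put $\ell=s+C_1\log T$. If
\[
  M(t,s)-M(t+\ell,s)\le\delta\qquad\text{for some }\delta\in[T^{-2},1],
\]
then there is $d\in h\bZ$ with $c\,\delta^{1/10}s\le d\le s$ and
\[
  M(t,s-d)+M(t,s+d)\ge2M(t,s)-C\delta .
\]
\end{lemma}

\begin{proof}
Let $L=\delta^{-1/q}$. For $T$ large we have $1\le L\le K/2$, so that
$\Psi_K\le\frac12\Psi_L$. The function $V=M(t,s)+\Psi_K-w_s$ is nonnegative on
$[t,\infty)\times\bR^N$.

Given $t'\in[t+4,t+4+s]$, let $x'$ maximise $w_s(t',\cdot)-\Psi_L$, and call the
maximum $m'$. Choose $C_1$ so large that $e^{-c_0(C_1\log T-4)}\le K^{-q-p}$. Lemma
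\ref{L1}, with $L$ in place of $K$, shows that $w_s\le m'+\Psi_K+C\delta$ from time
$t+\ell$ onwards. Hence $M(t,s)\le M(t+\ell,s)+\delta\le m'+C\delta$, and so
\[
  V(t',x')+\tfrac12\Psi_L(x')\le M(t,s)-m'\le C\delta .
\]
In particular $|x'|\le CL$. By \eqref{lin} and \eqref{pen}, both used with $L$, we
have $|\cH V|\le CL|\nabla V|+C\delta$ for $|x-x'|\le 2/L$. Lemma \ref{L2} now gives
\begin{equation}\label{small}
  V\le C\delta\qquad\text{on }[t'-2L^{-2},t'-L^{-2}]\times\{|x-x'|\le1/L\}.
\end{equation}

Cover the ball $\{|x|\le CL\}$ by $n$ sets of diameter at most $1/L$, where
$n\le CL^{2N}\le C\delta^{-1/10}$. We claim that there are
$d\in h\bZ\cap[s/(2n),s]$, a time $t_1\ge t+d$ and a point $x_1$ such that
\[
  V(t_1,x_1)+V(t_1-d,x_1)\le C\delta .
\]
If $s<nh$, take $d=h\le L^{-2}$ and use \eqref{small} for a single $t'$. Otherwise
let $h'=h\lfloor s/(nh)\rfloor$, which lies in $[s/(2n),s/n]$. Among the $n+1$ times
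$t'=t+4+jh'$, $0\le j\le n$, there are two whose points $x'$ lie in the same set of
the cover. Let $d$ be their difference and use \eqref{small} for both. This proves
the claim, and the lemma follows from \eqref{four} at $(t_1,x_1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}:}
Consider the concave functions on $[0,1]$
\[
  \chi_0(r)=1,\qquad\chi_1(r)=r^{e_1},\qquad\chi_2(r)=2r-r^{e_2},
  \qquad\text{where } e_1=\tfrac35,\ e_2=\tfrac{27}{25}.
\]
They satisfy $\chi_j(r)\ge r$, and the exponents are chosen so that
\begin{equation}\label{expo}
  \big(r^{3/4}\chi_{j-1}(r)\big)^{4/5}=r^{e_j},\qquad j=1,2 .
\end{equation}
We show by induction that there are constants $B_j$, independent of $T$, such that
\begin{equation}\label{ind}
  M((j+1)T,s)\le B_j\chi_j(s/T)\qquad\text{for } s\in h\bZ\cap[0,T],\quad j=0,1,2 .
\end{equation}
The case $j=2$, $s=1$ gives $w_1(3T,x)\le\Psi_K(x)+2B_2/T$, which proves the theorem.

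For $j=0$ take $B_0=B$. Let $j\in\{1,2\}$, assume \eqref{ind} for $j-1$, and let
$B_j\ge4B$ be a large constant. For $t\in[jT,(j+1)T]$ and $s\in h\bZ\cap[0,T]$, set
\[
  \Phi(t,s)=M(t,s)-B_j\chi_j(s/T)-2\Big(j+1-\frac tT\Big)B_{j-1}\chi_{j-1}(s/T).
\]
It suffices to show that $\Phi\le0$. Suppose instead that it has a maximum $m>0$ at
$(t_0,s)$, and write $r=s/T$. The induction hypothesis forces $t_0>(j+\frac12)T$.
We also have $0<r\le B/B_j\le\frac14$. So, for $T$ large, the time $t=t_0-\ell$,
with $\ell=s+C_1\log T$, lies in the domain of $\Phi$.

As $q\ge20$, we have $r\ge h/T\ge\frac14T^{-13/10}$, and therefore
$\ell/T\le Cr^{3/4}$. Between $t$ and $t_0$, the last term of $\Phi$ thus changes by
at most
\[
  \delta:=C_2\,r^{3/4}\chi_{j-1}(r),
\]
where $C_2\ge1$ depends on $B_{j-1}$ but not on $B_j$. The maximality of $m$ and the
monotonicity of $M$ give, respectively,
\[
  M(t,s)-M(t_0,s)\le\delta\qquad\text{and}\qquad\Phi(t,s)\ge m-\delta .
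\]
Here $\delta\le1$ if $B_j$ is large, and $\delta\ge r^{27/20}\ge T^{-2}$ if $T$ is
large. Let $d$ be given by Lemma \ref{L3}. Since $-\chi_j''\ge c\,r^{e_j-2}$ on
$(0,2r]$ and $\chi_{j-1}$ is concave,
\begin{align*}
  2m\ge\Phi(t,s-d)+\Phi(t,s+d)
    &\ge2\Phi(t,s)-C\delta+cB_j\,r^{e_j-2}(d/T)^2\\
    &\ge2m-C\delta+cB_j\,r^{e_j}\delta^{1/5}.
\end{align*}
By \eqref{expo} this means that $B_j\le CC_2^{4/5}$, which is false for $B_j$ large
enough. \qed

\section{Drivers with slow convergence}

We now show that neither rate can be improved, whatever the forward process. The main
result of this section is the following.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold, let $g=0$, and let $\epsilon(T)>0$ be any function
which tends to zero as $T\to\infty$. In each case below there is a bounded
continuous driver $f$, vanishing for $|x|\ge1$, with
$|f(x,z)-f(x,z')|\le|z-z'|^\alpha$ and $\lambda=0$, which has the stated property.
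\begin{enumerate}[(i)]
\item If $2/3<\alpha<1$ and $N\ge6q+16$,
\[
  \limsup_{T\to\infty}\ \frac{T^\theta}{\epsilon(T)}\,\sup_{|x|\le1}|u(T+1,x)-u(T,x)|=\infty .
\]
\item If $0<\alpha<1$ and $N\ge1$,
\[
  \limsup_{T\to\infty}\ \frac{T}{\epsilon(T)}\,\sup_{|x|\le1}|u(T+1,x)-u(T,x)|=\infty ,
\]
and $\limsup_{T\to\infty}\epsilon(T)^{-1}\sup_{|x|\le1}|u(T,x)-\bar v(x)|=\infty$ for
every function $\bar v$.
\end{enumerate}
\end{theorem}

\subsection{From pairs of functions to drivers}

We first choose the functions which are to be a subsolution and a supersolution, and
only afterwards the equation.

\begin{definition}
Two functions $a,b$ on $[0,2T]\times\bR^N$ form a $\Lambda$-compatible pair if their
$C^{1,2}$ norms are at most $\Lambda$, if $a(0,\cdot)\le b(0,\cdot)$, and if
\begin{equation}\label{comp}
  \cH a(t,x)-\cH b(t',x)\le\Lambda\,|\nabla a(t,x)-\nabla b(t',x)|^\alpha
  \qquad\text{for all } t,t',x .
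\end{equation}
\end{definition}

\begin{lemma}\label{L4}
Let $O$ be an open ball, $O'\subset O$ a closed ball which misses its centre, and
$\Lambda>0$. There is $c>0$ with the following property. For every $T$ and every
$\Lambda$-compatible pair vanishing for $x\notin O'$, there is a continuous driver
$f$, vanishing for $x\notin O$, such that
\begin{enumerate}[(i)]
\item $|f|\le1$ and $|f(x,z)-f(x,z')|\le|z-z'|^\alpha$;
\item the solution with $g=0$ satisfies $|u|\le1$, and vanishes outside $O$, at all
times;
\item $c\,(a-b(0,\cdot))\le u\le c\,(b-b(0,\cdot))$ on $[0,2T]\times\bR^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting $b(0,\cdot)$ from both functions does not affect \eqref{comp}. So, after
doubling $\Lambda$, we may assume that $a(0,\cdot)\le0=b(0,\cdot)$. If
$O=\{|x-x_c|<R\}$, put
\[
  \phi(x)=\Gamma\,(R^2-|x-x_c|^2)_+^{q+3},
\]
with $\Gamma$ so large that $|\nabla\phi|\ge\Lambda+1$ on $O'$. Then
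$\cL\phi\le C|\nabla\phi|^\alpha$ everywhere. Near $x_c$ the left hand side is
negative, and near $\partial O$ the inequality holds because
$q+1\ge\alpha(q+2)$.

It follows that \eqref{comp} holds, with a constant $\Lambda'$ independent of $T$,
for all four pairs in $\{a,-\phi\}\times\{b,\phi\}$. For the two mixed pairs, note
that the gradients differ by at least $1$ on $O'$, while $a=b=0$ outside $O'$.
Following McShane's extension formula \cite{McS}, define
\[
  f_0(x,z)=\max_{\underline u\in\{a,-\phi\}}\ \max_{0\le t\le2T}
  \big\{\cH\underline u(t,x)-\Lambda'\,|z\sigma^{-1}-\nabla\underline u(t,x)|^\alpha\big\}.
\]
This function is continuous, and it is $\alpha$-H\"older in $z$ uniformly in $x$ and
$T$. It makes $a$ and $-\phi$ subsolutions by definition, and it makes $b$ and
$\phi$ supersolutions by \eqref{comp}. These properties persist when we truncate
$f_0(x,\cdot)$ at the levels
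\[
  \pm\max_t\big(|\cH a(t,x)|+|\cH b(t,x)|+|\cL\phi(x)|\big).
\]
The truncated driver $f_1$ is bounded uniformly in $T$ and vanishes for
$x\notin O$. By Remark \ref{R1}, its solution $u_1$ satisfies $|u_1|\le\phi$ at all
times, and $a\le u_1\le b$ up to time $2T$.

Finally, $cu_1$ is the solution for the driver $cf_1(x,z/c)$, whose H\"older
constant is $c^{1-\alpha}$ times that of $f_1$. We take $c$ small.
\end{proof}

\subsection{Optimality of the rates}

We need a bump function which is flat at all of its critical points. In any
dimension, $\phi_0(x)=(1-|x|^{q+3})_+^{q+3}$ is of class $C^2$ and satisfies
\begin{equation}\label{bump}
  |\nabla\phi_0|+|\nabla^2\phi_0|\le C|\nabla\phi_0|^\alpha .
\end{equation}
This is all that part (ii) of Theorem \ref{T3} requires. For part (i) we build an
oscillation whose period is of order $T^\theta$ and which survives until time $2T$.
The maximum of $a-b$ will travel along a fractal curve, on which the phase of the
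oscillation is recorded by a function with vanishing gradient. Functions of this
kind were discovered by Whitney \cite{Whi}, and the curve is an instance of
Assouad's embedding \cite{Ass}.

\begin{lemma}\label{L5}
Let $2/3<\alpha<1$ and $N\ge6q+16$, and let $O'$ be a closed ball. There are
$\Lambda,\nu>0$ and $x_*\in O'$ such that the following holds for every large $T$.
There exist a $\Lambda$-compatible pair vanishing for $x\notin O'$, a positive
integer $S\le\Lambda T^\theta$, and an interval $[t_1,t_1+S]\subset[T,2T]$, with
\[
  a(t_1,x_*)-b(t_1+S,x_*)\ge\nu .
\]
\end{lemma}

\begin{proof}
Set $k=1+q/2>2$ and $J=\lceil3k\rceil$, so that $4J\le N$. We shall use the
relations
\begin{equation}\label{rel}
  2k-2=(2k-1)\alpha=q,\qquad \frac{q}{q-k}=\frac1\theta .
\end{equation}
Let $\delta_j=2^{-j/k}$ and $R=\sum_{j\ge0}\delta_j$. The only property of $\cL$
that we need is $|\cL U|\le C(|\nabla U|+|\nabla^2U|)$ on $O'$. After a translation
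and a dilation we may therefore assume that $O'=\{|x|\le10R\}$.

\emph{Step 1: the curve.} With $E_0,\dots,E_{J-1}$ the standard basis of $\bC^J$,
define
\[
  \gamma(\tau)=\sum_{j\ge0}\delta_j\,e^{i2^j\tau}E_{j\bmod J},
\]
and let $\gamma_j$ be the sum of the terms of index at most $j$. Then
$|\gamma|\le R$, $|\gamma-\gamma_j|\le R\delta_j$ and
$|\gamma_j'|\le C\delta_j^{1-k}$.

If $0<|\tau-\tau'|\le\pi$, choose $j$ with $\pi/2<2^j|\tau-\tau'|\le\pi$ and look at
the coordinate $j\bmod J$ of $\gamma(\tau)-\gamma(\tau')$. The term of index $j$ has
modulus at least $\sqrt2\,\delta_j$. For $l\ge1$, the terms of indices $j+lJ$ and
$j-lJ$ have moduli at most $2\cdot8^{-l}\delta_j$ and $\pi8^{-l}\delta_j$. As
$\sqrt2-(2+\pi)/7>1/2$, we get $|\gamma(\tau)-\gamma(\tau')|\ge\delta_j/2$, and so
\begin{equation}\label{snow}
  |e^{i\tau}-e^{i\tau'}|\le C|\gamma(\tau)-\gamma(\tau')|^k .
\end{equation}

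We extend the map $\gamma(\tau)\mapsto e^{i\tau}$ to $\Theta:\bC^J\to\bC$ by a
Whitney partition of unity on the complement of the curve \cite[Chapter VI]{Ste},
giving each cube the value at a nearest point of the curve. At distance $\varrho$
from the curve, the values being averaged differ by $O(\varrho^k)$, by \eqref{snow},
and the $l$-th derivatives of the partition are $O(\varrho^{-l})$. Hence
$\Theta\in C^2$ and, for all $y$ and $\tau$,
\begin{equation}\label{whit}
  \big|\nabla^l\big(\Theta-e^{i\tau}\big)(y)\big|\le C|y-\gamma(\tau)|^{k-l},\qquad l=0,1,2 .
\end{equation}

\emph{Step 2: a moving well.} Let $\varphi$ be smooth and nondecreasing, with
$\varphi=0$ on $[0,3R]$ and $\varphi'=1$ on $[4R,\infty)$. The series
\[
  P(\tau,y)=\sum_{j\ge0}\delta_j^{2k}\,\varphi\big(|y-\gamma_j(\tau)|/\delta_j\big)
\]
converges locally in $C^{1,2}$. Write $\varrho=|y-\gamma(\tau)|$. The $j$-th term
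vanishes unless $2R\delta_j<\varrho$. In that case its Hessian is
$O(\delta_j^{2k-2})$ and its derivative in $\tau$ is $O(\delta_j^k)$. Its gradient
is a nonnegative multiple of $y-\gamma_j(\tau)$, a vector which makes an angle of at
most $\pi/6$ with $y-\gamma(\tau)$. The length of this gradient is
$O(\delta_j^{2k-1})$, and equals $\delta_j^{2k-1}$ when $5R\delta_j\le\varrho$.
Summing, we see that $P(\tau,\gamma(\tau))=0$ and, for $|y|\le10R$ and $l=1,2$,
\begin{equation}\label{well}
  \nabla P\cdot(y-\gamma(\tau))\ge c\varrho^{2k},\qquad
  |\nabla^lP|\le C\varrho^{2k-l},\qquad|\partial_\tau P|\le C\varrho^k .
\end{equation}

\emph{Step 3: two wells.} Write $x=(y_1,y_2,y_3)\in\bC^J\times\bC^J\times\bR^{N-4J}$,
and let $\langle\cdot,\cdot\rangle$ be the real inner product on $\bC$. For
$\nu\in(0,1)$, put
\begin{align*}
  a_0(\tau,x)&=-P(\tau,y_1)-\nu\langle e^{i\tau}-\Theta(y_1),\Theta(y_2)\rangle,\\
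  b_0(\tau',x)&=P(\tau',y_2)+|y_3|^{2k}+\nu\langle\Theta(y_1),e^{i\tau'}\rangle-\nu .
\end{align*}
Then $b_0(\tau',x)-a_0(\tau,x)=G+\nu(\cos(\tau-\tau')-1)$, where
\[
  G=P(\tau,y_1)+P(\tau',y_2)+|y_3|^{2k}
    -\nu\langle e^{i\tau}-\Theta(y_1),\,e^{i\tau'}-\Theta(y_2)\rangle .
\]
Let $\xi=(\gamma(\tau),\gamma(\tau'),0)$ and $\rho=|x-\xi|$. By \eqref{whit}, the
last term of $G$ has gradient $O(\nu\rho^{2k-1})$. We fix $\nu$ so small that
\eqref{whit} and \eqref{well} give, on $O'$ and for $l=1,2$,
\begin{equation}\label{G}
  \nabla G\cdot(x-\xi)\ge c\rho^{2k},\qquad|\nabla^lG|\le C\rho^{2k-l},\qquad
  |\partial_\tau G|+|\partial_{\tau'}G|\le C_3\rho^k .
\end{equation}
Since $G=0$ at $x=\xi$, the first inequality also shows that $G\ge0$ on $O'$.

\emph{Step 4: the pair.} Let $\chi\ge0$ be a smooth function, equal to $1$ for
$|x|\le5R$ and to $0$ for $|x|\ge6R$. With the one-dimensional bump $\phi_0$ and a
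constant $\Gamma\ge1$, let
\[
  Q(x)=\Gamma\,\phi_0\Big(\frac{|x|-7R}{3R}\Big),\qquad
  \tilde Q(x)=\begin{cases}1,&|x|\le7R,\\ Q(x)/\Gamma,&|x|>7R.\end{cases}
\]
Take $S=\lceil C_4T^\theta\rceil$, $\omega=\pi/S$ and $\eta=C_3\omega^{1/\theta}$,
with $C_4$ so large that $4\eta T\le\nu$. We define
\[
  a(t,x)=\chi\,a_0(\omega t,x)-Q-\eta t\tilde Q,\qquad
  b(t,x)=\chi\,b_0(\omega t,x)+Q+\eta t\tilde Q .
\]
These functions vanish outside $O'$, and their $C^{1,2}$ norms up to time $2T$ are
bounded uniformly in $T$. At time zero, $b-a=\chi G+2Q\ge0$. In terms of
$U=b(t',x)-a(t,x)$, condition \eqref{comp} reads
\begin{equation}\label{goal}
  \cL U-(\partial_t+\partial_{t'})U\le\Lambda|\nabla U|^\alpha .
\end{equation}
We check it in three regions.

For $|x|\le5R$ we have $U=G+\nu(\cos\omega(t-t')-1)+2Q+\eta(t+t')$. Here $\nabla Q$
is a nonnegative multiple of $x$, and it vanishes unless $|x|\ge4R\ge2|\xi|$. Taking
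the inner product with $x-\xi$ and using \eqref{G}, we get
$|\nabla U|\ge c(\rho^{2k-1}+|\nabla Q|)$. By \eqref{bump}, \eqref{rel} and
\eqref{G},
\[
  |\cL U|+\rho^q\le C(\rho^q+|\nabla Q|^\alpha)\le C|\nabla U|^\alpha .
\]
The operator $\partial_t+\partial_{t'}$ annihilates the cosine. Young's inequality
and \eqref{rel} give $\omega\rho^k\le\rho^q+\omega^{1/\theta}$. Hence
\[
  -(\partial_t+\partial_{t'})U\le C_3\omega\rho^k-2\eta\le C_3\rho^q ,
\]
and \eqref{goal} follows.

For $5R\le|x|\le6R$ we have $|\nabla Q|\ge c\Gamma$. We fix $\Gamma$, independently
of $T$, so that $|\nabla U|\ge1$ there. Then \eqref{goal} holds because its left
hand side is bounded.

For $|x|\ge6R$ we have $U=2Q+\eta(t+t')\tilde Q$. The time derivative is
nonnegative, and the spatial derivatives are those of $Q$ multiplied by a factor in
$[2,3]$. So \eqref{goal} follows from \eqref{bump}.

Finally, let $x_*=(\gamma(0),\gamma(\pi),0)$ and let $t_1$ be the first multiple of
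$2S$ after $T$. As $\theta<1$, we have $t_1+S\le2T$ for $T$ large. At $t=t_1$,
$t'=t_1+S$ and $x=x_*$ both $G$ and $Q$ vanish, so
$U\le-2\nu+4\eta T\le-\nu$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T3}:}
Choose disjoint open balls $O_1,O_2,\dots$ in the unit ball, and closed balls
$O_j'\subset O_j$ which miss their centres. For each $j$ we take a horizon $T_j$, to
be fixed below, and a compatible pair supported in $O'_j$.

In case (i) we use the pair of Lemma \ref{L5}. In case (ii) we use
$a=b=t\phi_j(x)/T_j$, where $\phi_j$ is $\phi_0$ translated and dilated to fit
$O_j'$. By \eqref{bump}, this pair is compatible with a constant independent of
$T_j\ge1$, because
\[
  \cH a(t,x)-\cH b(t',x)=\frac{t'-t}{T_j}\,\cL\phi_j(x)
  \qquad\text{and}\qquad\frac{|t'-t|}{T_j}\le2 .
\]

Apply Lemma \ref{L4}, and rescale as at the end of its proof. We obtain drivers
$f_j$ and solutions $u_j$ which vanish outside $O_j$ and are bounded by $2^{-j}$.
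Moreover, there are points $x_j\in O_j$ and constants $c_j>0$, independent of $T_j$,
with the following properties.
\begin{enumerate}[(i)]
\item There is $t_j\in[T_j,2T_j]$ such that
$|u_j(t_j+1,x_j)-u_j(t_j,x_j)|\ge c_jT_j^{-\theta}$. This follows by cutting the
interval of Lemma \ref{L5} into $S$ unit steps.
\item We have $u_j(t,x_j)=c_jt/T_j$ for $t\le2T_j$.
\end{enumerate}

The driver $f=\sum_jf_j$ has the required regularity, since the balls are disjoint.
As $|u_j|$ and $|\cH u_j|$ are at most $2^{-j}$, the series $u=\sum_ju_j$ converges
uniformly and in $W^{1,2}_{r,\mathrm{loc}}$. It solves \eqref{PDE} with $g=0$. It is
bounded, so $\lambda=0$ by \eqref{apriori}.

Now choose $T_j\ge j$ so large that $\epsilon(t)\le c_j/j$ for all $t\ge T_j$. The
statements about the increments follow. For the last statement, note that in case
(ii) one of $u(T_j,x_j)$ and $u(2T_j,x_j)$ differs from $\bar v(x_j)$ by at least
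$c_j/2$. \qed

\begin{remark}
Unlike in \cite{HMR}, the limit $v_g$ in Theorem \ref{T1} is not determined up to a
constant by the driver. Take
$f(x,z)=-\cL\phi_0(x)\min\{1,|z|/|\nabla\phi_0(x)\sigma|\}$, with $f=0$ where
$\nabla\phi_0=0$. By \eqref{bump} this driver satisfies Assumption \ref{A2}, and both
$(0,0)$ and $(\phi_0,0)$ are stationary. So no coupling estimate which forgets the
terminal condition can hold in this class, for any $\alpha<1$.
\end{remark}

\subsection{Two examples with less regular drivers}

We finish by showing that the hypotheses on the driver cannot be dropped. Let
$\zeta:\bR\to[-2,2]$ be smooth and $1$-Lipschitz, with $\zeta(r)=r$ on $[-1,1]$. In
both examples $F=0$ and $\sigma$ is the identity.

\begin{theorem}\label{T4}
\begin{enumerate}[(i)]
\item For $N=2$ there are a matrix $A$ and smooth bounded functions $f,g$,
satisfying Assumptions \ref{A1} and \ref{A2} with $\alpha=2/3$, such that
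$\lambda=0$ and $T\mapsto u(T,x)$ is periodic and nonconstant for every $x\ne0$.
\item For $N=1$ and $A=-1$ there is a smooth bounded driver for which every
$\lambda\in[-\frac12,\frac12]$ belongs to a stationary pair $(v,\lambda)$, with $v$
smooth and Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Ax=-x+x^\perp$, where $x^\perp=(-x_2,x_1)$, and set
\[
  f(x,z)=\tfrac32\big(\psi^{-2}+\psi^{-4}\big)\,\zeta\big(\psi^2\,z\cdot x\big),\qquad
  u(t,x)=\frac{x_1\cos t-x_2\sin t}{\psi(x)} .
\]
Since $\min\{r,r'\}\le r^{2/3}(r')^{1/3}$,
\[
  |f(x,z)-f(x,z')|\le3\min\{\psi|z-z'|,\,4\psi^{-2}\}\le5|z-z'|^{2/3}.
\]
Direct differentiation gives
\[
  \partial_tu=x^\perp\cdot\nabla u,\qquad x\cdot\nabla u=\psi^{-2}u,\qquad
  \Delta u=-(\psi^{-2}+3\psi^{-4})u .
\]
As $|u|\le1$, it follows that
$\cH u=\frac32(\psi^{-2}+\psi^{-4})u=f(x,\nabla u)$. We take $g=u(0,\cdot)$. Since
$f(x,0)=0$, we have $\lambda=0$.

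(ii) Let $f(x,z)=(\frac32+\psi^{-2})\,\zeta(xz)$ and $v(x)=\lambda\log(1+x^2)$. Then
$xv'=2\lambda x^2\psi^{-2}$ lies in $[-1,1]$, and
\[
  \lambda-\cL v=\lambda\,\frac{3x^2+x^4}{\psi^4}+xv'
  =\big(\tfrac32+\psi^{-2}\big)xv'=f(x,v'),
\]
so $(v,\lambda)$ is stationary.
\end{proof}

\begin{remark}
The driver in (ii) satisfies the hypotheses of \cite[Theorem 5]{CF}, namely
measurability, continuity in $z$ and linear growth. So the uniqueness of $\lambda$
discussed in \cite[Remark 12]{CF} fails in that generality. What this driver lacks is
uniformity in $x$ of its continuity in $z$.
\end{remark}

\begin{remark}
For $\alpha>2/3$ and $q/20<N<6q+16$, Theorems \ref{T1} and \ref{T3} only place the
best exponent between $\theta$ and $1$. We have not tried to optimise the constants
$20$ and $6$, and we do not know how the exponent passes from one value to the other.
\end{remark}

\end{document}
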